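# Gas fees and order inclusion in Walraswap: a sharp threshold in the number of tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many orders an equilibrium-based batch exchange can execute if each executed order must cover its own gas. As in Yuhjtman's Walraswap, a solver selects a subset of the orders, which then trade at a Walrasian equilibrium together with a given system of external automated market makers (AMMs). We consider continuous limit sell orders on $n$ tokens, with a common gas fee and fee cap, and assume that filling a fraction $\delta$ of an order always covers its gas.

If $n\delta<1$, a greedy solver loses at most $k/(1-n\delta)$ of the orders that would trade without gas, where $k$ of them would be partially filled. If $n\delta>1$, there are arbitrarily large markets in which every order would trade without gas, yet no selection executes any order without a gas shortfall. With $O(1/\delta)$ tokens, it is NP-hard to decide whether any order can be executed without a shortfall in the batch. Without AMMs, a constant fraction of the orders can still be lost whenever $n\delta>1$, and the surviving fraction can be exponentially small in $n\delta$.

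## 1 Introduction

A batch exchange settles many orders at one price vector. SPEEDEX [8] chooses this vector as an approximate Walrasian equilibrium, and Ramseyer, Goyal, Goel and Mazières [9] study how market makers can take part. Walraswap [11] adapts the idea to Ethereum. Its fundamental theorem [11, Theorem 6.4] shows that, under a connectivity condition, all admissible orders can be served at a common price vector while external AMMs follow their own pricing rules.

That theorem ignores gas. Executing an order has a fixed cost, and each trader caps the gas fee at a fraction of the value sold. A very small partial fill therefore fails to pay for itself. Accordingly, the Walraswap solver first selects a subset of the orders and then applies the theorem to it. Apart from orders with excessive gas usage, it is expected to leave out only those that cannot be made viable [11, §8.8]. Maximal inclusion and Walrasian equilibrium are the two stated pillars of the protocol [11, §8.14].

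How much of the fundamental theorem survives if every executed order must pay its gas in full? One might expect almost all of it. Generically, at most $n-1$ narrow limit orders are partially filled, however large the market is, and only those can fall short. However, removing them changes the equilibrium and can create new small fills.

Call a batch *viable* if each of its executed orders pays in full. Suppose that all orders have the same gas fee and cap, and that filling a fraction $\delta$ of an order always suffices to pay. The answer depends on $n\delta$.

(a) If $n\delta<1$, repeatedly discarding an order that falls short loses at most $k/(1-n\delta)$ orders, where $k$ is the initial number of partial fills (Theorem 3.2).

(b) If $n\delta>1$, there are arbitrarily large markets whose equilibrium executes every order, while no viable batch executes any. The examples use $n-1$ concentrated liquidity positions, which the solver may not omit (Theorem 4.4).

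(c) Without AMMs, a constant fraction of the orders can be lost whenever $n\delta>1$, and the surviving fraction can be as small as $2^{-\lfloor\delta(n-1)/3\rfloor}$ (Theorem 5.1). For fixed $\delta\le1/3$, exponential decay is the true worst case among large markets without AMMs that have orders of comparable value and few partial fills (Proposition A.1).

(d) With AMMs that may not be omitted and $O(1/\delta)$ tokens, it is NP-hard to tell whether a viable batch can execute almost all orders or none (Theorem 6.1).

Viability is not formally defined in [11], which anticipates absorbing some small shortfalls. Our results show that this allowance is necessary. In the markets of (b), a batch in which even one order pays in full must contain at least $\lceil n\delta\rceil-1$ orders that do not.

Minimum trade sizes are a classical source of nonconvexity. Starr [10] constructs approximate equilibria whose error is independent of the number of agents, and Milgrom and Watt [7] obtain nearly efficient outcomes by separating buying and selling prices. These remedies relax the exact equilibrium conditions that we keep. Electricity auctions use uniform prices and reject some profitable block orders [6]. Network flow problems with minimum quantities are NP-hard [5], and gas fees turn AMM routing into a mixed-integer problem [1], [2]. In those flow and routing problems the optimizer chooses the amounts, whereas here it chooses only the participants. We are not aware of earlier bounds for this selection problem.

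### 1.1 Paper structure and by-products

Section 2 sets up the model. Section 3 proves (a) from a stability inequality, Lemma 3.1, which is a quantitative form of the uniqueness of net trades [11, Theorem 4.3]. Section 4 introduces the building blocks of our examples and proves (b). Sections 5 and 6 prove (c) and (d). Section 7 discusses consequences for the protocol and what remains open, including the case $n\delta=1$. Appendix A contains the guarantee that complements (c).

**Notation.**

- The tokens are $1,\dots,n$, with $n\ge2$.
- Gas is priced in token $1$. Price vectors $p\in(\mathbb R_{>0})^n$ are normalized by $p_1=1$, and *value* is measured at these prices.
- $\delta$ is a number in $(0,1)$, and $t^+=\max\{t,0\}$.

## 2 Markets with gas fees

**Definition 2.1** (One-way agent). A one-way agent $a$ consists of two distinct tokens $i_a,j_a$ and a function $g_a:\mathbb R_{>0}\to\mathbb R_{\ge0}$. The function is nonzero, bounded, continuous and nonincreasing, and it vanishes for large arguments. At prices $p$, the agent faces the *rate* $p_{j_a}/p_{i_a}$ and sells token $i_a$ for token $j_a$. The amount and the value sold are
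$$x_a(p)=g_a(p_{j_a}/p_{i_a}),\qquad y_a(p)=p_{i_a}x_a(p).$$

These are admissible trade orders in the sense of [11]. We use two kinds.

(I) An *order* is a continuous limit sell order [11, Examples 2.6]. It has a *size* $b_a>0$ and a *ramp* $(r_1,r_2)$, with $0<r_1<r_2$. Its function equals $b_a$ up to $r_1$, vanishes from $r_2$ on, and is linear in between. The order is *executed* if $x_a>0$, and its *fill* is $x_a/b_a$.

(II) An external AMM with swap function $f$, as in [11, Definition A.1], participates through its *virtual agent*. This agent sells the outgoing token according to $G_f(r)=f(h_f(r))$, where $h_f(r)$ maximizes $f(x)-rx$ over $x\ge0$.

A price vector is an *equilibrium* of a finite set of agents if, for each token, the value sold equals the value bought. Equivalently, the values $y_a(p)$ form a circulation on the arcs $i_a\to j_a$.

**Definition 2.2.** A *market* consists of a finite set $\mathcal O$ of orders, a finite system $\mathcal C$ of external AMMs, and a number $\mu>0$. A *batch* consists of a selection $\mathcal O'\subset\mathcal O$ and an equilibrium $p$ of $\mathcal O'$ together with the virtual agents of $\mathcal C$.

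These are the equilibria used in the proof of [11, Theorem 6.4].

**Proposition 2.3.** *Every selection belongs to some batch.*

*Proof.* If the arcs $i_a\to j_a$ form a strongly connected graph, an equilibrium exists by [11, Theorem 3.4 and §6]. In general, apply this to the agents inside each strongly connected component. Then rescale the prices of the components, in topological order, until every agent joining two components faces a rate at which it does not trade. ∎

The amounts sold in a batch depend only on the selection [11, Theorem 4.3]. We call a batch with $\mathcal O'=\mathcal O$ *gas-free*. Throughout, $m$ is the number of orders it executes, and $k$ is the number of those with fill less than $1$.

**Definition 2.4.**

(1) An order *underpays* in a batch if $0<y_a(p)<\mu$. A batch is *viable* if no selected order underpays.

(2) A market is a *$\delta$-market* if, in every batch, every executed order satisfies $p_{i_a}b_a\ge\mu/\delta$.

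**Discussion of the conditions.**

(1) Suppose that the gas fee is $\gamma$ and that the trader caps it at $\nu$ times the value sold. Under [11, §8.8], an executed order is charged $\min\{\gamma,\nu y_a\}$. It pays in full exactly when $y_a\ge\mu:=\gamma/\nu$. Fees are paid on top of the exchange.

(2) An order with fill at least $\delta$ never underpays. For example, if gas always costs at most $0.1\%$ of the full value of an order and the cap is $1\%$, we can take $\delta=1/10$.

**Remark 2.5.** If $k\ge n$, the partially filled orders contain an undirected cycle. The rates around it, each raised to the power $\pm1$, have product $1$, and each lies in its order's ramp. This is impossible for generic limit prices and sufficiently narrow ramps. In that case $k\le n-1$.

## 3 Inclusion below the threshold

We first bound the effect of removing one agent.

**Lemma 3.1** (Stability of trades). *Let $\mathcal A$ be a finite set of one-way agents and $a\in\mathcal A$. If $p$ is an equilibrium of $\mathcal A$ and $q$ is an equilibrium of $\mathcal A\setminus\{a\}$, then*
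$$\sum_{e\ne a}p_{i_e}\,|x_e(q)-x_e(p)|\le(n-1)\,y_a(p).$$

*Proof.* Take $t$ strictly between two consecutive values of the ratios $q_i/p_i$, and let $S=\{i:q_i/p_i>t\}$. Among the agents other than $a$, let $U$ consist of those whose arc leaves $S$, and $V$ of those whose arc enters $S$.

In passing from $p$ to $q$, rates decrease on $U$ and increase on $V$. Hence $x_e(q)\ge x_e(p)$ on $U$, and $x_e(q)\le x_e(p)$ on $V$.

Conservation of value across $S$ at $q$ gives
$$t\sum_U p_{i_e}x_e(q)\le\sum_U q_{i_e}x_e(q)=\sum_V q_{i_e}x_e(q)\le t\sum_V p_{i_e}x_e(q).$$
Conservation at $p$ gives
$$\sum_V p_{i_e}x_e(p)\le\sum_U p_{i_e}x_e(p)+y_a(p).$$
Dividing the first inequality by $t$ and adding the second, we obtain
$$\sum_{U\cup V}p_{i_e}\,|x_e(q)-x_e(p)|\le y_a(p).$$
There are at most $n-1$ such sets $S$. An agent that crosses none of them faces the same rate at $p$ and $q$, so it contributes zero. Summing over the sets proves the lemma. ∎

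The constant is optimal: removing one order from a trading cycle of $n$ orders stops the other $n-1$. The partition by price ratios is the one used in [11, Proposition 4.8], which restates [8, Theorem 4]. The inequality is in the spirit of the ripple theorem of Granot and Veinott for convex-cost flows [3].

**Theorem 3.2** (Inclusion below the threshold). *Consider a $\delta$-market with $n\delta<1$. Start by selecting the orders executed in the gas-free batch. While some selected order has $y_a<\mu$, remove one such order and recompute the equilibrium. This procedure ends with a viable batch that executes at least*
$$m-\frac{k}{1-n\delta}$$
*orders.*

*Proof.* The gas-free prices are an equilibrium of the initial selection, and Proposition 2.3 provides the later equilibria. When the procedure stops, every selected order sells a value of at least $\mu$. It remains to bound the number $R$ of removals.

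Assign fill zero to removed orders. Consider a step that removes $a$ from a batch with prices $p$. By Lemma 3.1, the decreases in the amounts sold, including that of $a$, have total value at most $n\,y_a(p)<n\mu$ at prices $p$. An order whose amount decreases was executed at $p$, so its size is worth at least $\mu/\delta$. Therefore the decreases in fill during this step add up to at most $n\delta$.

At least $R-k$ of the removed orders start with fill $1$, and they end with fill $0$. Thus $R-k\le Rn\delta$. ∎

**Remark 3.3.** In both results, $n$ can be replaced by the number of tokens in the largest biconnected component of the undirected trading graph. A circulation restricts to a circulation on each such component. Lemma 3.1 applies within the component of $a$, and the amounts sold in the others are unchanged by [11, Theorem 4.3].

## 4 Collapse above the threshold

When $n\delta>1$, the counting in Theorem 3.2 breaks down. We now show that every other way of selecting orders can fail too.

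### 4.1 Links and rings

Fix a small $\varepsilon>0$ and put $\lambda=(1+2\varepsilon)^2$. A *range pool with stock* $c>0$ is the AMM
$$f(x)=\min\Big\{c,\frac{Ax}{B+x}\Big\},\qquad A=\frac{c(1+2\varepsilon)}{\varepsilon},\qquad B=\frac{c}{\varepsilon(1+2\varepsilon)}.$$
This is a single concentrated liquidity position holding $c$ units of its outgoing token. Its virtual agent is
$$G_f(r)=\min\Big\{c,\ \frac c\varepsilon\big(1+2\varepsilon-\sqrt r\big)^+\Big\}.$$
It sells exactly $c$ for $r\le1+\varepsilon$, and nothing for $r\ge\lambda$.

**Definition 4.1.** A *link* $L(c,b,K)$ from $i$ to $j$ consists of the following agents, all selling $i$ for $j$:

- $K$ orders of size $b$, with pairwise disjoint ramps contained in $(1,1+\varepsilon)$;
- a range pool with stock $c$, omitted if $c=0$.

If $K'$ of its orders are selected, the *capacity* of the link is $c+K'b$.

**Lemma 4.2.** *For any selection, let $X$ be the total amount that a link sells at rate $r$.*

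*(a) $X$ is at most the capacity, with equality if $r\le1$. If $X>0$, then $r<\lambda$.*

*(b) Write $(X-c)^+=tb+z$, with $t$ an integer and $0\le z<b$. Then $t$ orders are completely filled. If $z>0$, one further order sells exactly $z$. No other order is executed.*

*Proof.* Part (a) follows from the definitions. If some order is executed, then $r<1+\varepsilon$, so the pool sells $c$. Otherwise $X\le c$. In both cases the orders sell $(X-c)^+$ in total. Since the ramps are disjoint, at most one order is partially filled. ∎

Part (b) is what defeats the solver: whichever orders it selects, the size of the partial fill is determined by $X$.

A *ring* is a market made of links $L(c_h,b_h,K)$ from $h$ to $h+1$, for $h=1,\dots,n$, with indices modulo $n$. We require $b_h\ge1$ for all $h$, and $c_1=0$, $b_1=1$. Let $X_h$ be the amount sold by link $h$, and put
$$\Lambda=\lambda^n,\qquad\tau=(\Lambda-1)K.$$
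For fixed $K$, we have $\Lambda\to1$ and $\tau\to0$ as $\varepsilon\to0$.

**Lemma 4.3.** *In every batch of a ring, all links sell the same value $y\le K$. Moreover:*

*(a) If $y>0$, then $\Lambda^{-1}\le p_h\le\Lambda$ and $|X_h-y|\le\tau$ for all $h$.*

*(b) In the gas-free batch, $X_h\ge K-2\tau$ for all $h$, and $k\le n-1$.*

*(c) If $\Lambda\mu\le\delta$, the ring is a $\delta$-market.*

*Proof.* Conservation gives $p_hX_h=y$ for all $h$, and $y=X_1\le K$.

(a) If $y>0$, then $p_{h+1}<\lambda p_h$ all around the ring. Following the ring from $1$ to $h$, and from $h$ back to $1$, gives the two price bounds. Then $|X_h-y|=y\,|p_h^{-1}-1|\le\tau$.

(b) The rates have product $1$, so one of them is at most $1$. That link sells at least $K$ and has no partial fill. Now apply (a) and Lemma 4.2(b).

(c) If an order is executed, then $y>0$, and its size is worth at least $\Lambda^{-1}\ge\mu/\delta$. ∎

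### 4.2 The example

**Theorem 4.4** (Collapse above the threshold). *Let $n\delta>1$ and $d=\lceil n\delta\rceil-1$. For every $K\ge1$ there is a $\delta$-market on $n$ tokens, with $nK$ orders of size $1$ and $n-1$ range pools, such that:*

*(a) The gas-free batch executes every order, and $k\le n-1$.*

*(b) In every batch, either all executed orders underpay, or at least $d$ of them do.*

*In particular, no viable batch executes any order.*

*Proof.* We have $1\le d<n$ and $d/n<\delta$. Choose $\mu\in(d/n,\delta)$ and take the ring with
$$b_h=1,\qquad c_h=\frac{h-1}{n}.$$
Choose $\varepsilon$ so small that
$$\Lambda\mu\le\delta,\qquad 2\tau<\frac1n,\qquad\Lambda\Big(\frac dn+2\tau\Big)<\mu.$$
By Lemma 4.3(c), this is a $\delta$-market.

(a) By Lemma 4.3(b), we have $k\le n-1$, and the orders of link $h$ sell at least $K-2\tau-c_h>K-1$. So all of them are executed.

(b) If $y<\mu$, every executed order underpays. Suppose that $y\ge\mu$. The interval
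$$\Big[\,y-\tau-\frac dn,\ y-\tau\Big)$$
contains exactly $d$ multiples of $1/n$, all positive. Each has the form $c_h+t$ for an integer $t\ge0$. The corresponding indices $h$ are distinct, because $d<n$. For each of them, Lemma 4.3(a) gives
$$0<X_h-c_h-t\le\frac dn+2\tau<1.$$
By Lemma 4.2(b), an order of link $h$ sells exactly $X_h-c_h-t$. The value it sells is positive and at most $\Lambda(d/n+2\tau)<\mu$, so it underpays. ∎

**Remark 4.5.** The market satisfies the connectivity hypothesis of [11, Theorem 6.4]. Its pools form a path, so they contain no arbitrage cycle. In every batch with trade, all prices are as close to $1$ as we wish.

## 5 Markets without external AMMs

The stocks of the pools provide the offsets in Theorem 4.4, so a solver allowed to ignore pools would escape that example. Offsets can also accumulate from small differences between order sizes, and then there is no pool to ignore.

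**Theorem 5.1.** *Let $s\le n-1$ be a positive integer with $(s+1)\delta>1$. Put $\ell=\lfloor(n-1)/s\rfloor$, and let*
$$\rho>\Big(\frac{1-\delta}{s\delta}\Big)^{\ell}.$$
*There are $\delta$-markets on $n$ tokens without AMMs, with $k\le n-1$ and $m$ arbitrarily large, in which every viable batch executes at most $\rho m$ orders. The sizes of all orders can be made worth arbitrarily close to $1$ at the gas-free prices.*

Taking $s=n-1$ allows $\rho<1$ whenever $n\delta>1$. Thus the threshold of Theorem 3.2 is sharp without AMMs as well. Taking $s=\lceil2/\delta\rceil\le3/\delta$ allows $\rho=2^{-\lfloor\delta(n-1)/3\rfloor}$ whenever this number is less than $1$.

*Proof.* Choose $0<\theta<\mu<\delta$, with $\theta$ so close to $\delta$ that
$$Q=\frac{s\theta}{1-\theta}$$
satisfies $Q>1$ and $Q^{-\ell}<\rho$. Put $\kappa=(\mu-\theta)/2$.

Let $K$ be large and $\alpha_1=0$. Let $\alpha_2,\dots,\alpha_n$ consist of the $s\ell$ numbers
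$$\frac{u\,\theta\,Q^t}{K}\qquad(1\le u\le s,\quad 0\le t<\ell),$$
followed by zeros if necessary. Take the ring with $c_h=0$ and $b_h=1/(1-\alpha_h)$. Then $b_h=1+O(1/K)$.

Choosing first $K$ large and then $\varepsilon$ small, we can ensure that
$$\Lambda\mu\le\delta,\qquad\tau<\kappa,\qquad\Lambda b_h(\mu-\kappa+\tau)<\mu\quad\text{for all }h.$$
By Lemma 4.3, this is a $\delta$-market with $k\le n-1$ and $m=nK-O(1)$. The same lemma gives the assertion about sizes.

Consider a batch with $y\ge KQ^{-\ell}$. Choose $t\in\{0,\dots,\ell-1\}$ with $KQ^{-t-1}\le y\le KQ^{-t}$, and set $\beta=y\theta Q^t/K$. Then
$$\frac{1-\theta}{s}\le\beta\le\theta.$$
The numbers $y/b_h=y-y\alpha_h$ include $y-u\beta$ for $u=0,\dots,s$. Since $\beta\le\theta$, the intervals $[y-u\beta-\theta,\ y-u\beta]$ cover an interval of length $s\beta+\theta\ge1$. One of them therefore meets $\kappa+\mathbb Z$.

It follows that some $y/b_h$ has fractional part in $[\kappa,\kappa+\theta]=[\kappa,\mu-\kappa]$. By Lemma 4.3(a), the fractional part of $X_h/b_h$ lies in $(0,\mu-\kappa+\tau]$. By Lemma 4.2(b), an order of link $h$ sells a positive value of at most $\Lambda b_h(\mu-\kappa+\tau)<\mu$. The batch is not viable.

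Hence every viable batch has $y<KQ^{-\ell}$ and executes at most $n(KQ^{-\ell}+2)$ orders. This is at most $\rho m$ for large $K$. ∎

## 6 Computation of viable batches

For a given selection, finding the equilibrium is a convex problem [11, §7]. Finding the selection is hard, already for a number of tokens that depends only on $\delta$.

**Theorem 6.1.** *Fix $\delta,\eta\in(0,1)$. Let $N=\max\{8,\lceil3/\delta\rceil\}$ and $n=3N-6$. For $\delta$-markets on $n$ tokens, made of orders and range pools with rational data written in binary, it is NP-hard to distinguish the following cases:*

*(a) Some viable batch executes at least a fraction $1-\eta$ of all orders.*

*(b) No viable batch executes any order.*

*Proof.* We reduce from the NP-complete problem Partition [4]: given positive integers $w_1,\dots,w_s$ with even sum $2T$, decide whether some of them add up to $T$.

**The market.** Put
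$$K=\Big\lceil\frac{s+1}{\eta}\Big\rceil,\qquad\sigma=\frac1{4T},\qquad\mu=2-\sigma.$$
Take three internally disjoint paths of links. The paths $P_1$ and $P_2$ go from token $1$ to token $2$, and $P_3$ goes from token $2$ to token $1$.

- Each of $P_1,P_2$ has one link $L(c,N,K+1)$ for every $c\in\{0,\dots,N-1\}\setminus\{2,3\}$.
- $P_3$ has one link $L(c,N,2K+1)$ for every $c\in\{0,\dots,N-1\}\setminus\{4,5\}$.
- $P_1$ also has a *special link*, with no pool and $K$ orders. Their ramps are disjoint and contained in $(\lambda^N,\lambda^{N+1})$. The first $s$ orders have sizes $N+3w_u/T$, for $u=1,\dots,s$. The others have size $N$.

There are $3N-5$ links and $3N-6$ tokens. We call the non-special links *ordinary*. The capacity of the special link is the total size of its selected orders.

In this proof, put
$$\Lambda=\lambda^{3N},\qquad\tau=(\Lambda-1)(2K+2)N.$$
Choose a rational $\varepsilon$, of polynomial bit length, such that $\tau\le\sigma/10$. Note that $2(\Lambda-1)\le\tau$.

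In any batch, all links of $P_t$ sell the same value $y_t$, and $y_3=y_1+y_2$. A link that trades lies on a cycle of trading links through token $1$. On that cycle, the ordinary rates are below $\lambda$, and the special rate, if present, is below $\lambda^{N+1}$. As in Lemma 4.3, all prices on the cycle lie in $[\Lambda^{-1},\Lambda]$.

All capacities are at most $(2K+2)N$. Therefore the amount $X$ sold by any link of $P_t$ satisfies
$$|X-y_t|\le\tau.\tag{1}$$
The size of an executed order is worth at least $N/\Lambda\ge2/\delta\ge\mu/\delta$, so we have a $\delta$-market.

**Claim 1.** *Let $v_1=v_2=3$ and $v_3=5$. In a viable batch, if $y_t>0$, then*
$$y_t\in[\,v_t-\sigma-2\tau,\ v_t+1+\tau\,]+N\mathbb Z.$$

First, let $u\ge0$ be an integer congruent modulo $N$ to the parameter $c$ of an ordinary link of $P_t$. Then
$$y_t\notin(u+\tau,\ u+\mu-2\tau).\tag{2}$$
Otherwise, by (1) and Lemma 4.2(b), an order of that link would sell an amount in $(0,\mu-\tau)$, whose value is less than $\mu$.

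The ordinary link with $c=0$ has no pool, so viability gives $y_t\ge\mu>\tau$. Let $u\ge0$ be the integer with $u+\tau<y_t\le u+1+\tau$. Since $1+\tau<\mu-2\tau$, (2) forces $u\equiv v_t$ or $u\equiv v_t-1$ modulo $N$. In the first case the claim holds. In the second, (2) applies to $u-1$ and gives $y_t\ge u+1-\sigma-2\tau$, so the claim holds again.

**Claim 2.** *In any batch, if $y_2>0$ and no ordinary link of $P_1$ sells its capacity, then the special link sells its capacity.*

Multiplying the rates along $P_2$ gives $p_2/p_1<\lambda^N$. The ordinary rates along $P_1$ exceed $1$, by Lemma 4.2(a). So the special rate is below $\lambda^N$, and all selected special orders are completely filled.

**A viable batch that executes an order gives a partition.** In such a batch $y_3>0$. The intervals of Claim 1 for $v_t=3$ and $v_t=5$ are disjoint modulo $N$. Hence $y_3$ equals neither $y_1$ nor $y_2$, and both of these are positive.

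Let $\bar y_t\in[0,N)$ be the residue of $y_t$. By Claim 1, the number $\bar y_1+\bar y_2-\bar y_3$ has absolute value less than $4$. It is a multiple of $N$, so it is zero. Consequently,
$$3-\sigma-2\tau\le\bar y_1=\bar y_3-\bar y_2\le3+\sigma+3\tau.$$
By (1), each link of $P_1$ sells an amount within $\sigma+4\tau<1/T$ of $3+N\mathbb Z$. The capacity of an ordinary link of $P_1$ is an integer not congruent to $3$, so none of them sells its capacity.

By Claim 2, the special link sells an amount congruent to $3W/T$ modulo $N$, where $W$ is the sum of the selected weights. Since $0\le3W/T\le6$ and $N\ge8$, we get $|3W/T-3|<1/T$. Thus $W=T$.

**A partition gives case (a).** On the special link, select the orders corresponding to a set of weights with sum $T$, together with all orders of size $N$. Let $K'$ be the number selected, so that $K-s\le K'\le K$. The capacity of this link is $K'N+3$.

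On the link of $P_3$ with stock $6$, select $2K'$ orders, giving capacity $2K'N+6$. Select all orders of the remaining links. Their capacities are at least $(K+1)N$ on $P_1$ and $P_2$, and at least $(2K+1)N$ on $P_3$.

Take a batch with this selection. By (1),
$$y_1\le K'N+3+\tau,\qquad y_3\le2K'N+6+\tau.$$
Each of the cycles $P_1P_3$ and $P_2P_3$ has a link with rate at most $1$, and that link sells its capacity. If no link of $P_3$ sold its capacity, we would have
$$y_3=y_1+y_2\ge K'N+3+(K+1)N-2\tau,$$
contradicting the upper bound on $y_3$. Hence $y_3\ge2K'N+6-\tau$.

It follows that $y_2>0$. The upper bound on $y_1$ keeps the ordinary links of $P_1$ below capacity, so Claim 2 gives $y_1\ge K'N+3-\tau$. By (1), every link of $P_1$ and $P_2$ sells within $3\tau$ of $K'N+3$, and every link of $P_3$ sells within $2\tau$ of $2K'N+6$.

The special link has no partial fill. The link of $P_3$ with stock $6$ is within $2\tau$ of its capacity. On each remaining link, the residue modulo $N$ of $3-c$ (on $P_1,P_2$) or of $6-c$ (on $P_3$) lies in $\{2,\dots,N-1\}$. By Lemma 4.2(b), every executed order therefore sells at least $2-3\tau$ units. These are worth at least $2-4\tau\ge\mu$, so the batch is viable.

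Each link of $P_1$ and $P_2$ executes at least $K'$ orders, and each link of $P_3$ executes at least $2K'$. The executed fraction is at least $(K-s)/(K+1)\ge1-\eta$. ∎

**Remark 6.2.** In this construction, a given special order of size $N$ is executed in some viable batch if and only if a partition exists. Deciding whether one specified order can be made viable is therefore NP-hard too. The reduction uses exponentially narrow ramps, so it does not establish strong NP-hardness.

## 7 Application to the exchange protocol

**The number of core tokens.** Walraswap limits its set of core tokens for computational reasons [11, §8.6]. Gas provides a second reason. Suppose that the core and each peripheral cluster, counted with its attaching token, have fewer than $1/\delta$ tokens. By Theorem 3.2 and Remark 3.3, a simple public rule then avoids all shortfalls and loses a number of orders proportional to $k$. With more than $1/\delta$ core tokens, no selection rule has such a guarantee.

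**Shortfalls.** In a $\delta$-market, completely filled orders never underpay. A solver willing to absorb $k$ shortfalls can thus settle the gas-free batch, and generically $k\le n-1$. By Theorem 4.4, it may have to absorb $\lceil n\delta\rceil-1$ of them to serve even one fully paying order. For fixed $\delta$, the allowance needed in the worst case is linear in the number of tokens.

**Accountability.** Token holders can check that a solver followed its announced algorithm. By Remark 6.2, they cannot in general check efficiently that an excluded order was impossible to make viable, unless $\mathrm P=\mathrm{NP}$.

**Limitations.** Our examples use carefully chosen order sizes and say nothing about typical order flow. We leave open the case $n\delta=1$, the exact number of shortfalls needed between $\lceil n\delta\rceil-1$ and $n-1$, and the dependence on $\delta$ of the exponential rate in markets without AMMs.

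## Appendix A. A guarantee for markets without external AMMs

The following application of Dirichlet's pigeonhole argument shows that, for orders of comparable value, the loss in Theorem 5.1 cannot be made worse than exponential in $n$.

**Proposition A.1.** *Consider a market without AMMs, with gas-free prices $p^0$. Suppose that the size of every order executed at $p^0$ is worth between $v$ and $2v$ at these prices, where $v\ge3\mu$. If $m\ge10\,n^3\,8^n(k+1)$, then some viable batch executes at least $m/(4n^2\,8^n)$ orders.*

*Proof.* Change units so that $p^0=(1,\dots,1)$ and $v=1$. Then $\mu\le1/3$.

Add up the gas-free values on each ordered pair of tokens. The result is a circulation of total value at least $m-k\ge0.9\,m$, and it decomposes into at most $n^2$ flows on simple cycles. One of these cycles has length $\ell\le n$ and carries a flow $Y$ with
$$\ell Y\ge\frac{0.9\,m}{n^2},\qquad\text{hence}\qquad Y\ge9\cdot8^n(k+1).$$
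On each arc $h$ of this cycle, the completely filled orders have total size at least $Y-2k\ge V:=0.9\,Y$. List them in any order. For $t\in[0,V]$, let $S_h(t)$ be the largest partial sum of their sizes that does not exceed $t$. Then $t-S_h(t)\in[0,2)$.

Divide $[0,2)$ into eight half-open intervals of length $1/4$. Among the $8^\ell+1$ points $jV/8^\ell$, with $0\le j\le8^\ell$, there are two points $t<t'$ whose remainders lie in the same interval for every $h$. Put $D=t'-t$, so that $D\ge V/8^n\ge8$.

On arc $h$, select the orders between the partial sums $S_h(t)$ and $S_h(t')$. Their total size $B_h$ satisfies $|B_h-D|<1/4$. Select no other orders.

Take an equilibrium on the tokens of the cycle. Scale it so that one of them has price $1$, choosing token $1$ if it lies on the cycle. Give price $1$ to all tokens off the cycle. Let $X_h$ be the amount sold on arc $h$.

The arc leaving the most expensive token of the cycle has rate at most $1$. Its orders were completely filled at rate $1$, so they still are. All arcs sell the same value, so this arc sells the smallest amount. Therefore
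$$D-\tfrac14<X_h\le B_h<D+\tfrac14\qquad\text{for all }h.$$
Less than $1/2$ remains unsold on each arc, so every selected order sells more than $1/2$. Moreover, all prices are at least $(D-\frac14)/(D+\frac14)>2/3$. Every selected order thus sells a value greater than $1/3\ge\mu$, and the batch is viable.

The number of executed orders is at least
$$\frac{\ell\,(D-\frac14)}{2}\ge0.4\,\ell D\ge\frac{0.4\cdot0.81\,m}{n^2\,8^n}\ge\frac{m}{4n^2\,8^n}.\qquad∎$$

For $\delta\le1/3$ and large $K$, the markets of Theorem 5.1 satisfy these hypotheses. For fixed $\delta\le1/3$, the worst-case surviving fraction among the $\delta$-markets covered by the proposition is therefore $2^{-\Theta(n)}$.

## References

[1] G. Angeris, T. Chitra, A. Evans and S. Boyd, *Optimal routing for constant function market makers*, Proc. ACM EC 2022. arXiv:2204.05238.

[2] C. Escudero, F. Lara and M. Sama, *Optimal routing across constant function market makers with gas fees*, arXiv:2603.02844, 2026.

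[3] F. Granot and A. F. Veinott, Jr., *Substitutes, complements and ripples in network flows*, Mathematics of Operations Research 10 (1985).

[4] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, 1972.

[5] S. O. Krumke and C. Thielen, *Minimum cost flows with minimum quantities*, Information Processing Letters 111 (2011).

[6] L. Meeus, K. Verhaegen and R. Belmans, *Block order restrictions in combinatorial electric energy auctions*, European Journal of Operational Research 196 (2009).

[7] P. Milgrom and M. Watt, *A Walrasian mechanism with markups for nonconvex markets*, Review of Economic Studies, 2025.

[8] G. Ramseyer, A. Goel and D. Mazières, *SPEEDEX: a scalable, parallelizable, and economically efficient decentralized exchange*, Proc. USENIX NSDI 2023.

[9] G. Ramseyer, M. Goyal, A. Goel and D. Mazières, *Augmenting batch exchanges with constant function market makers*, Proc. ACM EC 2024. arXiv:2210.04929.

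[10] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica 37 (1969).

[11] S. A. Yuhjtman, *Walraswap: equilibrium-based decentralized exchange integrating external AMM liquidity*, arXiv:2310.12255.
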